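# Optimal Beta-Binomial Mixtures for the Rank of a Single Normal Outlier

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of one normal outlier among $n$ i.i.d. normals follows a mixed binomial law, which Labo (2024) approximates by a single beta-binomial. We determine how far this use of conjugacy can be improved. Allow any mixture of $K$ beta-binomials, tuned freely to $n$ and to the normal parameters. We prove that the smallest total variation error that can be guaranteed for all sample sizes, means, and variances is
$$(1+o(1))\,\frac{\sqrt{\pi\log K}}{4K}\qquad\text{as }K\to\infty .$$
Explicit parameters attain this error once $\log n\ge K\log^3K$. Very large samples are necessary: when $\log n\le K/\log^2K$, the error is $\mathcal O(K^{-1.04})$. The obstruction is positivity of the weights. If weights of either sign are allowed, $\mathcal O(\log^5(1/\epsilon))$ beta-binomials give error $\epsilon$ for every sample size and all normal parameters.

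## 1 Introduction

Since Thurstone (1927), random rankings have been modeled by sorting latent normal scores. The model is easy to simulate, but its rank probabilities are awkward to write down, even when only one score differs in distribution from the rest. Labo (2024) proposed a closed-form approximation for that case and asked for bounds on its error. In this paper, we study the best uniform error guarantee available to any approximation of the same type.

After standardizing, let $X_0\sim\mathcal N(0,1)$ and $X_1,\dots,X_n\sim\mathcal N(\delta,\rho^2)$ be independent, where $\delta\in\mathbb R$ and $\rho>0$. The outlier has rank $R_0:=1+\sum_{i=1}^n\mathbf 1_{\{X_i\le X_0\}}$, and
$$(n+1-R_0\mid X_0)\sim\mathrm{Binomial}(n,Z),\qquad Z:=\Phi\Big(\frac{\delta-X_0}{\rho}\Big).\tag{1}$$
Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Labo replaces the success probability by a beta variable with the same mean and variance. One can try to do better by choosing other beta parameters, or by mixing several betas. Both changes preserve the closed form. We therefore define
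$$\mathcal E_{n,K}(\rho,\delta):=\inf\; d_{\mathrm{TV}}\Big(\mathscr L(R_0-1),\ \sum_{j=1}^Kw_j\,\mathrm{BetaBinomial}(n,a_j,b_j)\Big),\tag{2}$$
where $\mathscr L$ denotes a law and $d_{\mathrm{TV}}$ is half the $\ell^1$ distance. The infimum runs over all $a_j,b_j>0$ and all weights $w_j\ge0$ summing to one. Our main result is that, as $K\to\infty$,
$$\sup_{n,\rho,\delta}\mathcal E_{n,K}(\rho,\delta)\sim\varepsilon_K:=\frac{\sqrt{\pi\log K}}{4K}.\tag{3}$$

This rate is slow, given that the targets form a two-parameter family with analytic densities on $(0,1)$. The reason appears on the logit scale. When $\delta$ is large, $Z$ looks there like a wide normal far from the origin. A beta component in that region looks like a one-sided exponential with a sharp edge. Put
$$H:=\sqrt{2\log K},\qquad c_0:=\int\sqrt\phi,\qquad\text{so that}\qquad c_0^2=2\sqrt{2\pi},\quad\varepsilon_K=\frac{c_0^2H}{16K},$$
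and measure distance in standard deviations of the wide normal. Heuristically, two effects compete:

- **Tail effects.** An exponential of rate $\beta$ that starts in the bulk leaves a fraction $e^{-\beta H}$ of its mass beyond $H$. The normal has mass about $e^{-H^2/2}=1/K$ there. An accurate mixture therefore needs rates of at least about $H/2$.
- **Edge effects.** Between consecutive edges, the mixture then decays at rate at least $\beta\approx H/2$, while the normal is nearly flat. With $K$ optimally placed edges, the resulting sawtooth costs $\beta c_0^2/(8K)$.

Together these suggest (3). We make this lower bound rigorous and prove that no other parameter regime is asymptotically worse.

### 1.1 Finite Mixture Approximations

Labo (2024) shows that, for fixed $n$, the error of the moment-matched beta-binomial vanishes in several limits of $(\rho,\delta)$. Our lower bound lets $n$ grow with the parameters, so it is consistent with those results. Moment-matched betas are also used for the one-factor Gaussian model of credit risk, in which $\mathscr L(Z)$ is called the Vasicek distribution (Tasche (2003)).

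Dalal & Hall (1983) and Diaconis & Ylvisaker (1985) show that mixtures of conjugate priors can approximate arbitrary priors. Kruijer & van der Vaart (2008) and Rousseau (2010) give rates for beta mixtures. The closest upper bound we know is Rousseau's Corollary 3.1. It gives error $K^{-r}$, up to logarithms, for a fixed $r$-Hölder density that is positive on $(0,1)$ and satisfies an endpoint condition. Its constants depend on the target, and it does not cover the unbounded densities that arise in (1).

On the side of lower bounds, Ma, Wu & Yang (2024) determine how many components are needed to approximate Gaussian location mixtures. Favano et al. (2026) adapt their method to approximation of a beta-binomial by binomials. Those components have one free parameter each. In (2), both shape parameters are free, and the trade-off between them produces the factor $\sqrt{\log K}$. We know of no earlier lower bound for (2), and of no upper bound tending to zero uniformly in $(n,\rho,\delta)$.

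We use several existing ideas. The gamma factorization in Lemma 2.2 is due to Stuart (1962), and Liu, Martin & Syring (2017) exploit the resulting exponential limit for small shapes. We place edges by the companding principle of Bennett (1948) and Panter & Dite (1951). Negative weights are known to give exponential savings for multivariate probabilistic circuits (Loconte et al. (2024)); Theorem 3.5 finds a separation of that kind in our one-dimensional problem.

### 1.2 Outline

Section 2 describes the target and the beta components on the logit scale. Section 3 states the lower bound, the matching upper bound, and two settings in which the error is smaller. Section 4 applies these results to joint ranks and default counts, and Section 5 lists open questions. The Appendices contain the proofs.

## 2 The Success Probability on the Logit Scale

Throughout, $\|\cdot\|$ is the $L^1(\mathbb R)$ norm. The positive constants $c,C$, and those implicit in $\mathcal O$ and $\asymp$, do not depend on $n,\rho,\delta$, or $K$. They may depend on the auxiliary numbers $\eta$ and $M$ fixed in the proofs.

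Beta-binomial mixtures are closed under the reflection $k\mapsto n-k$. We may therefore work with the count in (1), and $\mathcal E_{n,K}(\rho,\delta)$ is even in $\delta$.

### 2.1 The Target

Let $s(t):=1/(1+e^{-t})$ and $h(w):=\log(\Phi(w)/\Phi(-w))$. Define
$$y=y(t):=\rho\,h^{-1}(t),\qquad x=x(t):=y(t)-\delta .$$
If $T:=\log(Z/(1-Z))$, then $x(T)$ is standard normal, so $T$ has density
$$p(t)=\phi(x(t))\,x'(t).$$
This density varies on the local scale
$$\lambda(t):=\min\big\{1+|t|,\ \sqrt{1+|t|}/\rho\big\}.$$
The function $\lambda$ is even, $1$-Lipschitz, and increasing on $[0,\infty)$.

**Lemma 2.1.** *The following hold uniformly in $\rho$ and $\delta$.*

1. *As $t\to+\infty$,*
$$t\sim\frac{y^2}{2\rho^2},\qquad x'\sim\frac{\rho^2}{y},\qquad-(\log p)'=xx'+\frac{1+o(1)}{2t}.$$
2. *For all $t$,*
$$1+\frac{|y|}\rho\asymp\sqrt{1+|t|},\qquad x'\asymp\frac{\rho}{\sqrt{1+|t|}},\qquad cx'\le\frac1\lambda\le\frac{Cx'}{\min(1,|y|)}.$$
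3. *For all $t$, we have $|p^{(r)}|\le C^{r+1}r!\,\lambda^{-r-1}$ for $r\ge0$, and $|(\log p)^{(r)}|\le C(1+|x|)\lambda^{-r}$ for $r=1,2,3$.*

### 2.2 The Components

The logit of a $\mathrm{Beta}(a,b)$ variable has density $g_{a,b}(t)\propto s(t)^as(-t)^b$. We call a nonnegative multiple of such a density a *kernel*. Let $\Gamma_a$ denote a gamma variable with shape $a$ and unit scale.

**Lemma 2.2.** *Let $\Gamma_a$, $\Gamma_{b+1}$, and $\xi\sim\mathrm{Exp}(1)$ be independent, and put $W:=\log\Gamma_a-\log\Gamma_{b+1}$. Then $W+\xi/b$ has density $g_{a,b}$. For all $a,b,r>0$,*
$$\Pr\Big(W>2r,\ \Big|W-\log\frac a{b+1}\Big|>2r\Big)\le8e^{-r}.$$

Thus, far to the right of the origin, every component is an exponential whose starting point is nearly deterministic. Appendix A proves both lemmas.

For narrow components we use the parametrization of Rousseau (2010). Given $u\in\mathbb R$, put $z=s(u)$ and
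$$\Psi_u(v):=\frac{\log(1-z+ze^v)-zv}{z(1-z)}.$$
Differentiation gives $\Psi_u(0)=\Psi_u'(0)=0$, $\Psi_u''(0)=1$, and $|\Psi_u'''|\le\Psi_u''$. Hence $e^{-|v|}\le\Psi_u''(v)\le e^{|v|}$. If $|m|<V$, then
$$t\mapsto\exp\{m(t-u)-V\Psi_u(t-u)\}\tag{4}$$
is a kernel, with $a=V/(1-z)+m$ and $b=V/z-m$.

## 3 Approximating $\mathscr L(R_0)$ with $K$ Components

### 3.1 The Lower Bound

Appendix B proves the following.

**Theorem 3.1.** *Let $K\to\infty$, and let $n,\rho,\delta$ depend on $K$ in such a way that*
$$|\delta|\ge\log K,\qquad\frac{|\delta|}{\rho^2}\ge K\log^2K,\qquad\log n\ge\frac{\delta^2}{\rho^2}.\tag{5}$$
*Then $\mathcal E_{n,K}(\rho,\delta)\ge(1-o(1))\,\varepsilon_K$.*

Two examples satisfy (5):

- A mean shift alone: $\rho=1$, $\delta=K\log^2K$, and $\log n\ge K^2\log^4K$.
- A mean shift with unequal variances: $\rho=(K\log K)^{-1/2}$, $\delta=\log K$, and $\log n\ge K\log^3K$.

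### 3.2 A Matching Upper Bound

Appendix C constructs a mixture that does not depend on $n$.

**Theorem 3.2.** *For every $\rho>0$ and $\delta\in\mathbb R$, some mixture of at most $K$ beta distributions lies within total variation distance $(1+o(1))\,\varepsilon_K$ of $\mathscr L(Z)$. The $o(1)$ term tends to zero as $K\to\infty$, uniformly in $\rho$ and $\delta$.*

**Corollary 3.3.** *As $K\to\infty$, uniformly over $n$ with $\log n\ge K\log^3K$,*
$$\sup_{\rho,\delta}\mathcal E_{n,K}(\rho,\delta)\sim\varepsilon_K .$$
*Moreover, (3) holds. As $\epsilon\to0$, the least number of components that guarantees error at most $\epsilon$ for all $(n,\rho,\delta)$ is asymptotic to $\sqrt{\pi\log(1/\epsilon)}\,/\,(4\epsilon)$.*

*Proof.* Binomial sampling cannot increase total variation distance, so Theorem 3.2 bounds $\mathcal E_{n,K}$ for every $n$. The second example above gives the matching lower bound. Inverting $K\mapsto\varepsilon_K$ gives the last claim. ∎

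### 3.3 Smaller Samples and Signed Weights

The next theorem, also proved in Appendix C, shows that the condition on $\log n$ in Corollary 3.3 is optimal up to powers of $\log K$.

**Theorem 3.4.** *If $K\ge2$ and $\log n\le K/\log^2K$, then $\mathcal E_{n,K}(\rho,\delta)\le CK^{-1.04}$ for all $\rho$ and $\delta$.*

Now define $\mathcal E^\pm_{n,K}$ as in (2), but with real weights summing to one. Appendix D proves that the rate changes completely.

**Theorem 3.5.** *For all $n,K\ge1$, $\rho>0$, and $\delta\in\mathbb R$,*
$$\mathcal E^\pm_{n,K}(\rho,\delta)\le C\exp(-cK^{1/5}).$$

## 4 Applications

### 4.1 Joint Ranks

Given $R_0$, the ranks $R_1,\dots,R_n$ of the other observations are uniformly arranged over the remaining positions. Following Labo (2024), extend a surrogate mass function $Q$ for $R_0$ to $(R_0,R_{i_1},\dots,R_{i_m})$ by giving each vector of distinct ranks $(j_0,\dots,j_m)$ the mass
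$$\frac{Q(j_0)}{n(n-1)\cdots(n-m+1)}.$$
Summing over $j_1,\dots,j_m$ shows that the joint total variation error equals the error for $R_0$. The bounds of Section 3 therefore hold for these joint surrogates, with the same constants, for every $m\le n$.

### 4.2 Default Counts

The variable $R_0-1$ is the number of defaults among $n$ obligors in the one-factor Gaussian model. The default probability is $\Phi(-\delta/\sqrt{1+\rho^2})$ and the asset correlation is $1/(1+\rho^2)$. Equation (3) thus gives the worst-case error of the best $K$-component beta-binomial model for such portfolios.

The same holds for the limiting default rate. By Theorems 3.1 and 3.2, and contraction under binomial sampling, the largest total variation distance from a Vasicek distribution to the $K$-component beta mixtures is asymptotic to $\varepsilon_K$.

## 5 Discussion and Conclusions

Refitting Labo's approximation and adding components can make its worst-case error arbitrarily small, but only at the rate $\sqrt{\pi\log K}/(4K)$. This is a statement about uniform guarantees. The hard examples have extreme parameters and sample sizes exponential in $K$, and we claim no lower bound for fixed $(\rho,\delta)$.

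Two questions remain. First, what is the error when $\log n$ lies between $K/\log^2K$ and $K\log^3K$? Second, what is the optimal rate with signed weights? We have not optimized the exponents $1.04$ and $1/5$. Our signed approximations may also have large coefficients and take small negative values, so their numerical use needs further study.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* The expansion $\Phi(-w)=\phi(w)w^{-1}(1+\mathcal O(|w|^{-2}))$ holds uniformly for $|\arg w|\le\pi/8$ (Olver et al. (2010), §7.12). Hence $h$ continues analytically to the far part of this sector, where
$$h(w)=w^2/2+\log(\sqrt{2\pi}\,w)+\mathcal O(|w|^{-2}).$$
Cauchy's estimates give $h'(w)\sim w$ and $h''(w)\to1$ in a smaller sector. With $w=h^{-1}(t)=y/\rho$, we have
$$x'=\rho/h'(w),\qquad-(\log p)'=xx'+h''(w)/h'(w)^2 .$$
This proves part 1. On the real line $h$ is odd and $h'>0$, so $h'(w)\asymp1+|w|\asymp\sqrt{1+|t|}$. This proves part 2.

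Fix a real $t_*=h(w_*)$. On the disc $|w-w_*|\le c(1+|w_*|)$, the function $h$ is analytic and $|h'(w)/h'(w_*)-1|\le1/2$. This follows from the expansion for large $|w_*|$ and from compactness otherwise. Consequently $h^{-1}$ is analytic on a disc of radius $c(1+|t_*|)$ about $t_*$, and $|\log(x'(t)/x'(t_*))|\le C$ there.

On a disc of radius $c\lambda(t_*)$, we also have $|x(t)-x(t_*)|\le1$. On this disc,
$$|p(t)|\le C/\lambda(t_*),\qquad|\log(p(t)/p(t_*))|\le C(1+|x(t_*)|).$$
Cauchy's estimates give part 3. ∎

*Proof of Lemma 2.2.* The density $g_{a,b}$ is that of $\log\Gamma_a-\log\Gamma_b$, and $\Gamma_b$ has the law of $\Gamma_{b+1}e^{-\xi/b}$ (Stuart (1962)). This proves the representation.

For $k\ge1$ and $0<u<1$, Chernoff's bound gives $\Pr(\Gamma_k\le ku)\le(ue^{1-u})^k\le eu$. Together with Markov's inequality, this gives $\Pr(|\log(\Gamma_k/k)|>r)\le4e^{-r}$, which settles the case $a\ge1$. If $a<1$, then $W>2r$ forces $\Gamma_a>e^r$ or $\Gamma_{b+1}<e^{-r}$. These events have total probability at most $5e^{-r}$. ∎

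## Appendix B: Proof of Theorem 3.1

Assume $\delta>0$, and fix $\eta\in(0,1/4)$ and $M>0$. Consider a $K$-component mixture with error $\epsilon$ for the count in (1). We may assume $\epsilon\le H/K$. Let $S$ have the corresponding density $\sum_jw_jg_{a_j,b_j}$, and write $P:=\mathscr L(T)$.

Let $\tau$ be the inverse of $t\mapsto x(t)$, and put $\ell:=\delta/\rho^2$. By (5) and Lemma 2.1, uniformly for $|x|\le H$,
$$\tau(x)\sim\frac{\delta^2}{2\rho^2},\qquad\tau'(x)\sim\ell,\qquad\lambda(\tau(x))\asymp\ell.\tag{6}$$
In particular, $K\le\tau(x)\le0.6\log n$ for large $K$.

**Step 1: Removing the binomial noise.** Let $U$ be a union of $\mathcal O(K)$ intervals whose finite endpoints lie in $[\tau(-H),\tau(H)]$. We claim that
$$|\Pr(S\in U)-P(U)|\le\epsilon+\mathcal O(K^{-3}).\tag{7}$$

Given $S$, draw $Y\sim\mathrm{Binomial}(n,s(S))$ and put $\hat S:=\log(Y/(n-Y))\in[-\infty,\infty]$. Define $\hat T$ from $T$ in the same way. The laws of $\hat S$ and $\hat T$ are at distance $\epsilon$. For $0\le t\le0.7\log n$, stochastic monotonicity and Chebyshev's inequality give
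$$\Pr(S\le t,\ \hat S\ge t+K^{-4})+\Pr(S\ge t,\ \hat S\le t-K^{-4})\le CK^8n^{-0.3}=\mathcal O(K^{-4}).$$
The same bound holds for $T$.

Let $U_1$ and $U_2$ be the neighborhoods of $U$ of radii $K^{-4}$ and $2K^{-4}$. A union bound over the endpoints yields
$$\Pr(S\in U)\le\Pr(\hat S\in U_1)+\mathcal O(K^{-3})\le P(U_2)+\epsilon+\mathcal O(K^{-3}).$$
Since $p\le1$ near the endpoints, $P(U_2)\le P(U)+\mathcal O(K^{-3})$. Applying the same argument to the complement of $U$ proves (7).

**Step 2: Locating the edges.** Put $J:=[\tau(-M),\tau(M)]$. Represent component $j$ as $S_j=W_j+\xi/b_j$. Lemma 2.2 with $r=3\log K$ gives an interval $D_j$ of length $12\log K$ such that $\Pr(W_j\in J\setminus D_j)\le8K^{-3}$. Define
$$\nu_j(\cdot):=w_j\Pr(S_j\in\cdot\,,\ W_j\notin J\setminus D_j),\qquad\nu:=\sum_j\nu_j .$$
On any interval contained in $J\setminus D_j$, the density of $\nu_j$ is a nonnegative multiple of $e^{-b_jt}$.

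For any $\mathcal O(K)$ disjoint intervals $I\subset J$, group them by the sign of $\nu(I)-P(I)$ and apply (7) to each group. This gives
$$\sum_I|\nu(I)-P(I)|\le2\epsilon+\mathcal O(K^{-3}).\tag{8}$$

**Step 3: Slow components have little mass.** Put $\beta:=(1/2-\eta)H/\ell$. Write $\nu=\nu_{\rm slow}+\nu_{\rm fast}$, where $\nu_{\rm slow}$ collects the components with $b_j<\beta$. Conditioning on $W_j$ shows that
$$\Pr(S_j\ge t')\ge e^{-b_j(t'-t)}\Pr(S_j\ge t)\qquad\text{for }t'>t.$$
Hence, by (6) and (7),
$$\nu_{\rm slow}(J)\le e^{\beta(\tau(H)-\tau(-M))}\Pr(S\ge\tau(H))\le K^{1-2\eta+o(1)}\big(\Phi(-H)+\epsilon+\mathcal O(K^{-3})\big)=o(1).\tag{9}$$

**Step 4: Fast components form a sawtooth.** Cut $J$ into $\lceil\eta K\rceil$ equal intervals and remove $\bigcup_jD_j$. This leaves $m\le(1+\eta)K+1$ intervals $I$, each of length $\mathcal O(\ell/K)$. The removed length is at most $12K\log K=o(\ell)$.

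Let $I^-$ and $I^+$ be the left and right halves of $I$. By Step 2,
$$\nu(I^-)-\nu(I^+)=\sum_j\tanh\Big(\frac{b_j|I|}4\Big)\nu_j(I)\ge(1-o(1))\,\frac{\beta|I|}4\,\nu_{\rm fast}(I).$$
On the other hand, $|p'|\le C\ell^{-2}$ on $J$, so $\sum_I|P(I^-)-P(I^+)|=\mathcal O(1/K)$. By (8) and (9), we also have $\sum_I|\nu_{\rm fast}(I)-P(I)|=o(1)$. Applying (8) to the half-intervals now gives
$$2\epsilon\ge(1-o(1))\,\frac\beta4\sum_I|I|\,P(I)-o(H/K).$$

Two applications of the Cauchy–Schwarz inequality show that
$$\sum_I|I|\,P(I)\ge\frac1m\Big(\sum_I\int_I\sqrt p\Big)^2=(1+o(1))\,\frac\ell m\Big(\int_{-M}^M\sqrt\phi\Big)^2.$$
The equality uses (6), the bound $p\le C/\ell$ on $J$, and the fact that the removed length is $o(\ell)$. Therefore
$$\liminf_{K\to\infty}\frac{K\epsilon}{H}\ge\frac{1/2-\eta}{8(1+\eta)}\Big(\int_{-M}^M\sqrt\phi\Big)^2 .$$
Letting $\eta\to0$ and $M\to\infty$ turns the right-hand side into $c_0^2/16$. ∎

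## Appendix C: Proofs of Theorems 3.2 and 3.4

We split $p$ according to its local scale and then prove three lemmas. Throughout, $K$ is large, and all estimates are uniform in $\rho$ and $\delta$.

Put $A:=\log^2K$ and $\Lambda:=K^{0.6}$. Let $t_0>0$ solve $\lambda(t_0)=\Lambda$, so that $t_0\ge\Lambda-1$. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,-3/4]$ and $1$ on $[-1/2,\infty)$. Define
$$\chi(t):=\vartheta\Big(\frac{t-t_0}\Lambda\Big)\,s\Big(\frac{A(t-t_0)}\Lambda\Big),\qquad q_\pm(t):=p(t)\chi(\pm t),$$
$$q_0(t):=p(t)\,s\Big(\frac{A(t_0-t)}\Lambda\Big)\,s\Big(\frac{A(t_0+t)}\Lambda\Big).$$
On the support of $\chi$ we have $t\ge\Lambda/5$ and $\lambda\ge\Lambda/4$. The definitions and Lemma 2.1 give
$$\|p-q_0-q_+-q_-\|\le3e^{-A/2},\qquad\|q_\pm'\|\le1,\qquad\|q_\pm''\|\le CA^2\Lambda^{-2}\le K^{-1.1}.\tag{10}$$
The function $q_-$ for the parameter $\delta$ is the reflection of $q_+$ for $-\delta$.

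### C.1 The Narrow Part

**Lemma C.1.** *Some sum $G_0$ of at most $K^{0.97}$ kernels satisfies $\|G_0-q_0\|\le K^{-1.04}$.*

*Proof.* **Localization.** The mass of $q_0$ outside the interval
$$\mathcal R:=\{t:|t|\le t_0+\Lambda,\ |x|\le2H\}$$
is at most $K^{-3}$. If $\mathcal R$ is empty, take $G_0=0$. Otherwise put $\kappa:=c\min(1,\inf_{\mathcal R}\lambda)$, with $c$ small.

The part of $\mathcal R$ on which $\lambda=1+|t|$ has length at most $2\sup_{\mathcal R}\lambda$. On the rest, $\lambda\asymp1/x'$. Hence $|\mathcal R|\le CH\sup_{\mathcal R}\lambda\le CH\Lambda$. If $\inf_{\mathcal R}\lambda<1$, then $\rho>1$, so $y/\rho$ varies by at most $4H$ on $\mathcal R$. Lemma 2.1 then gives $\sup_{\mathcal R}\lambda\le CH\inf_{\mathcal R}\lambda$. In either case, $|\mathcal R|/\kappa\le CH\Lambda$.

Consider the partition of unity
$$\psi_i(t):=s(A(t/\kappa-i))-s(A(t/\kappa-i-1))=(1-e^{-A})\,s(A(t/\kappa-i))\,s(A(i+1-t/\kappa)).$$
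Keep the $\mathcal O(H\Lambda)$ integers $i$ for which $i\kappa$ lies within $2\kappa$ of $\mathcal R$. Their $\psi_i$ sum to at least $1-2e^{-A}$ on $\mathcal R$.

Fix such an $i$. Put $f:=q_0\psi_i$ and $J_l:=[(i-l)\kappa,(i+1+l)\kappa]$ for $l=1,2,3$. Then $f\le e^{-A}p$ off $J_1$. On $J_3$ we have $\lambda\ge\kappa$ and $|x|\le2H+1$, so
$$|(\log f)^{(r)}|\le(CA/\kappa)^r\quad\text{on }J_3,\qquad r=1,2,3.\tag{11}$$

**A partition by kernels.** Put $V:=K^{0.7}/\kappa^2$ and $d:=\lceil K^{0.34}/\kappa\rceil$. Choose an integer $N$ such that $Ns(t)s(-t)\asymp V$ on $J_3$. Define
$$B_k(t):=d\binom Nks(t)^ks(-t)^{N-k}.$$
Averaging the binomial generating function over the $d$th roots of unity gives, on $J_3$,
$$\sum_{d\mid k}B_k(t)=\sum_{\zeta^d=1}\big(s(-t)+\zeta s(t)\big)^N=1+\mathcal O\Big(\sum_{l\ge1}e^{-cVl^2/d^2}\Big)=1+\mathcal O(K^{-3}).$$

Keep only those multiples $k$ of $d$ for which $t_k:=\log(k/(N-k))$ lies in $J_2$. There are $\mathcal O(V\kappa/d)=\mathcal O(K^{0.36})$ of them. For $t\in J_1$, every discarded $k$ is at distance at least $cV\kappa$ from the binomial mean, and $d=o(V\kappa)$. By unimodality, the discarded terms are bounded by the binomial tails beginning $d$ places closer to the mean. Bernstein's inequality bounds these by $2e^{-cV\kappa^2}$. The retained $B_k$ therefore sum to $1+\mathcal O(K^{-3})$ on $J_1$, and to at most $2$ on $J_3$.

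**Absorbing $f$ into each kernel.** For a retained $k$, put $v:=t-t_k$, $m_r:=(\log f)^{(r)}(t_k)$, and
$$f_k(t):=f(t_k)\exp\{m_1v+m_2\Psi_{t_k}(v)\}.$$
We have $B_k(t)=B_k(t_k)\exp\{-V_k\Psi_{t_k}(v)\}$, where $V_k=Ns(t_k)s(-t_k)\asymp V$. By (11), $m_1=o(\sqrt V)$ and $m_2=o(V)$. Hence $f_kB_k$ is a kernel by (4).

The functions $\log f_k$ and $\log f$ agree to second order at $t_k$. For $|v|\le AV^{-1/2}$, Taylor's theorem gives
$$|\log(f_k/f)|\le C(A|v|/\kappa)^3\le CA^6K^{-1.05}.$$
Both $f_kB_k$ and $fB_k\mathbf 1_{J_3}$ are log-concave. Their logarithms have slope $o(\sqrt V)$ at $t_k$ and second derivative $\asymp-V$ for $|v|<\kappa$. Each therefore has at most a fraction $e^{-cA^2}$ of its mass in $|v|>AV^{-1/2}$. It follows that
$$\|f_kB_k-fB_k\mathbf 1_{J_3}\|\le CA^6K^{-1.05}\int_{J_3}fB_k .$$

Summing over $k$ gives $\|\sum_kf_kB_k-f\|\le CA^6K^{-1.05}\|f\|+\mathcal O(K^{-3})$. Summing over $i$ proves the lemma, with $\mathcal O(HK^{0.96})$ kernels in all. ∎

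### C.2 The Wide Part

**Lemma C.2.** *Fix $\eta\in(0,1/4)$. There is a sum $E$ of at most*
$$K\Big(c_0^{-1}\int_{-\delta}^\infty\sqrt\phi+3\eta\Big)$$
*nonnegative multiples of functions $e^{-b_jt}\mathbf 1_{\{t\ge u_j\}}$, with $0<b_j\le K^{-0.55}$ and $u_j\ge\Lambda/5$, such that $\int(E-q_+)=\mathcal O(1/K)$ and*
$$\|E-q_+\|\le\begin{cases}2(1+2\eta+o(1))\,\varepsilon_K,&\delta\ge0,\\ C/K,&\delta<0.\end{cases}$$

*Proof.* Write $q=q_+$. We work on the interval
$$\mathcal I:=\{t:t\ge t_0-\Lambda/2,\ y\ge1/K,\ |x|\le H\},$$
outside which $q$ has mass $\mathcal O(1/K)$. If $\mathcal I$ has empty interior, take $E=0$. Otherwise $x=H$ at its right endpoint. Part 1 of Lemma 2.1 applies throughout $\mathcal I$. Since $\lambda(t)\le\Lambda+(t-t_0)_+$, we also have
$$0\le(\log\chi)'\le\frac A\Lambda e^{-A(t-t_0)_+/\Lambda}\le\frac A\lambda\quad\text{on }\mathcal I.\tag{12}$$

**Step 1: The edges.** Define
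$$\omega:=c_0^{-1}\sqrt{\phi(x)}+\frac{\eta}{\sqrt y\,(1+y^2)}.$$
Divide $\mathcal I$ into consecutive cells $I_j=[u_j,u_{j+1}]$ with $\int_{I_j}\omega\,dx=1/K$, allowing a smaller last cell. The number of cells obeys the stated bound, because $\int_0^\infty y^{-1/2}(1+y^2)^{-1}dy<3$.

On $\mathcal I$ we have $\omega\ge cK^{-1/2}/\min(1,y)$. Hence
$$\int_{I_j}\frac{dt}\lambda\le C\int_{I_j}\frac{dy}{\min(1,y)}\le CK^{-1/2}.\tag{13}$$
Call a positive function *nearly constant* if it varies by a factor $1+o(1)$ on each cell, uniformly. By (12), (13), and Lemma 2.1, the functions $t$, $y$, $x'$, $\lambda$, $1+|x|$, $\omega$, $p$, and $q$ are nearly constant. In particular, $u_{j+1}\le2u_j$.

**Step 2: The rates.** Put
$$\alpha:=\begin{cases}(1+2\eta)H/(2\delta+H),&\delta\ge0,\\ 2+2\delta^2,&\delta<0,\end{cases}\qquad\alpha_j:=\begin{cases}\alpha,&x(u_j)\le\eta H,\\ 4\alpha,&x(u_j)>\eta H,\end{cases}$$
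and $b_j:=\alpha_j\rho^2+2/u_j$. Call $j$ *slow* if $\alpha_j=\alpha$ and *fast* otherwise. Since $y=\delta+x>0$,
$$\alpha y\le\begin{cases}(1+2\eta)(H/2+|x|),&\delta\ge0,\\ 2x(1+x^2),&\delta<0.\end{cases}\tag{14}$$
As $\rho^2\sim yx'$, it follows that $b_j\le CH^3/\lambda(u_j)\le K^{-0.55}$.

Let $D:=-(\log p)'-2/t$. Lemma 2.1 gives $D\le xx'-1/t$ and $xx'=(1+o(1))\rho^2x/y$. Consequently,
$$D\le2\alpha\rho^2\ \text{ on }\mathcal I,\qquad D\le\alpha\rho^2\ \text{ if }\delta<0\text{ or }x\le H/2.\tag{15}$$
For $\delta\ge0$, this uses the monotonicity of $x/(\delta+x)$. For $\delta<0$, it uses $x/y\le1+\delta^2+1/(4y^2)$ and $\rho^2/y^2\sim1/(2t)$.

**Step 3: The weights are nonnegative.** Successively choose the multiple $e_j$ of $e^{-b_jt}\mathbf 1_{\{t\ge u_j\}}$ so that $E_j:=e_1+\dots+e_j$ satisfies $\int_{I_j}E_j=\int_{I_j}q$. Let $E$ be the final sum. We prove by induction that $e_j\ge0$ and
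$$E_j(t)\le\tilde q(t):=q(t)\exp\{-(t-2u_j)_+/u_j\}\qquad\text{for }t\in\mathcal I,\ t\ge u_{j+1}.\tag{16}$$

The bound for $j-1$ gives $E_{j-1}\le q$ on $I_j$, so $e_j\ge0$. For $i\le j$ and $t>u_i$, we have $-2/u_i+\mathbf 1_{\{t>2u_j\}}/u_j\le-2/t$. Since $\chi$ is nondecreasing, the ratio $r_i:=e_i/\tilde q$ satisfies
$$r_i'\le(D-\alpha_i\rho^2)\,r_i.\tag{17}$$
Thus every such ratio is nonincreasing wherever $\delta<0$ or $x\le H/2$.

Suppose instead that $\delta\ge0$ and $x>H/2$. We claim that the sum $r_{\rm slow}$ of the slow ratios is at most $1/4$. If there are slow indices, let $k\le j$ be the last one. At some point of $I_k$ we have $E_k=q=\tilde q$. Hence $r_{\rm slow}\le1$ where $x$ equals $x_0:=\eta H+1$.

Now integrate (17) from that point, using $D\le xx'$ and $\rho^2\,dt\sim(\delta+x)\,dx$. With $\bar x:=(x+x_0)/2$, this gives
$$\log r_{\rm slow}\le(x-x_0)\big[\bar x-(1-o(1))\,\alpha(\delta+\bar x)\big].$$
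Since $\bar x\le(1+\eta+o(1))H/2$, we have
$$\frac{\bar x}{\delta+\bar x}\le\frac{(1+\eta+o(1))H}{2\delta+H}=\frac{1+\eta+o(1)}{1+2\eta}\,\alpha .$$
Therefore $\log r_{\rm slow}\le-cH^2$, which proves the claim.

In this region, whenever $E_j/\tilde q\ge1/2$, the fast ratios have sum $r_{\rm fast}\ge r_{\rm slow}$. By (15) and (17), for $t>u_j$ we then have
$$(E_j/\tilde q)'\le\alpha\rho^2(r_{\rm slow}-2r_{\rm fast})\le0.$$
So in all cases, to the right of $u_j$, the ratio $E_j/\tilde q$ is nonincreasing wherever it is at least $1/2$. It equals $1$ somewhere in $I_j$, and hence cannot exceed $1$ afterward. This proves (16).

**Step 4: The slope of the error.** Let $t\in I_j$. Both $q$ and $e^{-b_jt}$ vary by a factor $1+o(1)$ on $I_j$, so $e_j\le2q$ and $E\le3q$ there. For $l\ge1$, (16) shows that the components with $u_i\le2^{-l}t$ total at most $e^{2-2^l}q(t)$. Hence
$$\sum_{i\le j}\frac{e_i(t)}{u_i}\le\frac{q(t)}t\Big(6+\sum_{l\ge1}2^{l+1}e^{2-2^l}\Big)\le\frac{Cq(t)}t .$$
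Since $\alpha_i\le\alpha_j$ for $i\le j$, it follows that $|E'|\le\alpha_j\rho^2E+Cq/t$ inside $I_j$. Also, $|q'|\le q\,(|x|x'+1/t)+p\chi'$.

These bounds first give $|E'-q'|\le CAq/\lambda$. Since $E-q$ vanishes somewhere in the cell, (13) shows that $E=(1+o(1))q$ there. Substituting this back yields
$$|E'-q'|\le(1+o(1))\,p\,x'\big[\alpha_jy+C(1+|x|+1/y)\big]+p\chi'\mathbf 1_{\{t\le t_0+\Lambda\}}.\tag{18}$$
Here we used $1/t\sim2x'/y$, and also $\chi'\le1/\lambda$ for $t>t_0+\Lambda$, which follows from the middle bound in (12).

**Step 5: Summing the errors.** If $f$ is $L$-Lipschitz and has integral zero on an interval $I$, then
$$\int_I|f|\le L|I|^2/4.\tag{19}$$
To see this, rescale to $I=[0,1]$ and replace $f$ by its increasing rearrangement, which is also $L$-Lipschitz. Let $f(z)=0$. Then $\int|f|$ is $2z(1-z)$ times the difference between the averages of $f$ on $[z,1]$ and $[0,z]$. That difference is at most $L/2$, which proves (19).

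Apply (19) to $E-q$ on each cell, where $|I_j|\le(1+o(1))/(K\omega x')$. The last term of (18) contributes $\mathcal O(1/K)$ in total. Indeed, $\chi'$ is nearly constant on the cells concerned, $|I_j|\sup_{I_j}p\le C/K$, and $\int\chi'=1$. Therefore
$$\int_{\mathcal I}|E-q|\le\frac{1+o(1)}{4K}\sum_j\int_{I_j}\frac{\phi(x)}\omega\big[\alpha_jy+C(1+|x|+1/y)\big]\,dx+\mathcal O(1/K).$$

We have $\phi/\omega\le c_0\sqrt\phi$ everywhere, and $\phi/\omega\le C\sqrt y$ for $y\le1$. So the terms $1+|x|+1/y$ contribute $\mathcal O(1)$ to the sum of integrals. By (14), the terms $\alpha_jy$ contribute $\mathcal O(1)$ if $\delta<0$. If $\delta\ge0$, they contribute at most
$$(1+2\eta)\,c_0\int\sqrt{\phi(x)}\,\big(H/2+|x|\big)\big(1+3\cdot\mathbf 1_{\{x>\eta H\}}\big)\,dx=(1+2\eta+o(1))\,\frac{c_0^2H}2 .$$
Since $c_0^2H/(8K)=2\varepsilon_K$, this gives the stated error on $\mathcal I$.

Finally, $\int_{\mathcal I}E=\int_{\mathcal I}q$, and $E=0$ to the left of $\mathcal I$. By (16), the mass of $E$ beyond the right endpoint $t$ of $\mathcal I$ is at most
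$$\frac{q(t)}{\alpha\rho^2+2/t}\le\frac{C\phi(H)}{\alpha y+1/y}\le\frac CK .$$
The last step holds because $\alpha y\ge H/2$ there if $\delta\ge0$, and $\alpha\ge2$ if $\delta<0$. ∎

### C.3 Returning to Beta Components

Let $\gamma_0$ be Euler's constant, and let $\gamma$ be the density of the centered Gumbel variable $-\log\Gamma_1-\gamma_0$.

**Lemma C.3.** *Let $u\ge1$, $a:=e^{u-\gamma_0}$, $0<b\le1$, and $k(t):=be^{-b(t-u)}\mathbf 1_{\{t\ge u\}}$. Then*
$$\|g_{a,b}-k*\gamma\|\le Cb\,(b+a^{-1/2}),\qquad\|g_{a,1}-\gamma(\cdot-u)\|\le Ca^{-1/2}.$$

*Proof.* The convolutions of one function with two laws differ in $L^1$ by at most the variation of the function times the $1$-Wasserstein distance between the laws. The variation of $k$ is $2b$, and that of $\gamma$ is finite. We have $\mathbb E|\log(\Gamma_a/a)|\le Ca^{-1/2}$. By stochastic ordering, the Wasserstein distance between $\log\Gamma_{1+b}$ and $\log\Gamma_1$ is the difference of their means, which is at most $Cb$.

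The first bound now follows from the representation in Lemma 2.2. The second follows because $g_{a,1}$ is the density of $\log\Gamma_a-\log\Gamma_1$. ∎

*Proof of Theorem 3.2.* By continuity of $p$ in $\delta$ and by symmetry, we may take $\delta>0$. Apply Lemma C.3 to each term of the sum $E$ from Lemma C.2. This gives a sum of kernels $G_+$ with $\|G_+-E*\gamma\|=\mathcal O(K^{-1.1})$. Since $\gamma$ is centered, $\|q_+*\gamma-q_+\|\le C\|q_+''\|$. By (10),
$$\|G_+-q_+\|\le\|E-q_+\|+\mathcal O(K^{-1.1}).$$

Construct $G_-$ by applying the same argument to $-\delta$ and reflecting. The two integrals in the component counts of Lemma C.2 add up to $c_0$. Hence $G:=G_0+G_++G_-$ has at most $(1+7\eta)K$ components, and
$$\|G-p\|\le2(1+2\eta+o(1))\,\varepsilon_K,\qquad\int G=1+\mathcal O(1/K).$$
Normalizing $G$ costs $\mathcal O(1/K)=o(\varepsilon_K)$. Replace $K$ by $\lfloor K/(1+7\eta)\rfloor$ and let $\eta\to0$. ∎

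*Proof of Theorem 3.4.* We may assume that $K$ is large. Put $\Delta:=1/\log K$. The Fourier transform of $\gamma$ is $e^{-i\gamma_0v}\Gamma(1-iv)$, and both it and its derivative are $\mathcal O(e^{-|v|})$. Poisson summation therefore gives, uniformly in $t$,
$$\Delta\sum_j\gamma(t-j\Delta)=1+\mathcal O(K^{-6}),\qquad\Delta\sum_j(t-j\Delta)\,\gamma(t-j\Delta)=\mathcal O(K^{-6}).$$
Expand $q_+(j\Delta)$ to first order about $t$, with integral remainder. By (10),
$$\Big\|\Delta\sum_jq_+(j\Delta)\,\gamma(\cdot-j\Delta)-q_+\Big\|\le\|q_+''\|\int\gamma(v)\,|v|\,(|v|+\Delta)\,dv+\mathcal O(K^{-6})=\mathcal O(K^{-1.1}).$$

Only points $j\Delta\ge\Lambda/5$ occur in the sum. By Lemma C.3, we may replace each translate of $\gamma$ by a density $g_{a,1}$, at total cost $\mathcal O(K^{-3})$. If $j\Delta>\log n+3\log K$, the corresponding beta-binomial gives the point $n$ mass $a/(a+n)\ge1-CK^{-3}$. After binomial sampling, all such components can thus be merged into one at cost $\mathcal O(K^{-3})$.

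Treat $q_-$ in the same way, add $G_0$, and normalize. The error is $\mathcal O(K^{-1.04})$. The number of components is at most $K^{0.97}+\mathcal O((\log n+\log K)\log K)$, which is at most $K$. ∎

## Appendix D: Proof of Theorem 3.5

Call a function *Gevrey* if its derivatives of each order $r$ are bounded by $C^{r+1}(r!)^2$. Gevrey cutoff functions exist. The class is closed under products and under composition with analytic maps on compact sets, with constants depending only on those of the ingredients (Rodino (1993), §1.4).

**Step 1: Few intervals suffice.** Let $\epsilon$ be small. Take a two-sided sequence with $v_{i+1}=v_i+\lambda_i/10$, where $\lambda_i:=\lambda(v_i)$. Let $\theta$ be a nondecreasing Gevrey function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\theta_i(t):=\theta\Big(\frac{t-v_i}{v_{i+1}-v_i}\Big),\qquad\psi_i:=\theta_{i-1}-\theta_i .$$
The $\psi_i$ form a partition of unity. Each is supported in $J_i:=[v_{i-1},v_{i+1}]$, on which $\lambda\asymp\lambda_i$.

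The set $\{t:|x|\le\log(1/\epsilon),\ |y|\ge\epsilon\}$ consists of at most two intervals and carries all but $\mathcal O(\epsilon)$ of the mass of $p$. By Lemma 2.1, the integral of $1/\lambda$ over it is $\mathcal O(\log(1/\epsilon))$. So it meets only $\mathcal O(\log(1/\epsilon))$ of the $J_i$, and it suffices to approximate $p\psi_i$ for these $i$.

**Step 2: One kernel for each interval.** Fix $i$ and put $v:=(t-v_i)/\lambda_i$. We construct a kernel $k$ such that
$$k\ge c_1\ \text{ on }J_i,\qquad k\le C_1e^{-|v|}\ \text{ on }\mathbb R,\tag{20}$$
where $c_1$ and $C_1$ are absolute constants.

If $\lambda_i\le2$, take $k(t):=\exp\{-C\lambda_i^{-2}\Psi_{v_i}(t-v_i)\}$ with $C$ large. The bounds on $\Psi_{v_i}''$ and convexity give (20).

If $\lambda_i>2$, then $|v_i|>1$ and $0\notin J_i$. Reflecting if necessary, assume that $J_i$ has left endpoint $u>0$. Take
$$k(t):=e^{bu}s(t)^as(-t)^b,\qquad a:=2e^u,\quad b:=1/\lambda_i .$$
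For $t\ge u$, we have $k(t)\asymp e^{-b(t-u)}$. For $t<u$, Bernoulli's inequality gives $s(t)^a\le(1+e^{u-t})^{-2}$, so $k(t)\le e^{-(u-t)}$. Again (20) holds.

**Step 3: Polynomial approximation.** By Lemma 2.1, the function $f(v):=\lambda_i\,(p\psi_i)(v_i+\lambda_iv)$ is Gevrey with absolute constants. It is supported in $[-1,1]$. Let $\vartheta$ be a Gevrey cutoff that equals $1$ on $[c_1,C_1]$ and is supported in $[c_1/2,2C_1]$. For $\zeta_1,\zeta_2>0$, define
$$F(\zeta_1,\zeta_2):=\frac{\vartheta(\zeta_1)}{\zeta_1}\,f\Big(\log\frac{\zeta_2}{\zeta_1}\Big),$$
and put $F=0$ elsewhere. Its support lies in a fixed compact subset of $(0,\infty)^2$, so $F$ is Gevrey with absolute constants. By (20), both $k$ and $ke^v$ take values in $(0,C_1]$, and
$$p\psi_i=\lambda_i^{-1}\,k\,F(k,ke^v)\quad\text{on all of }\mathbb R .$$

The periodic function $F(C_1\cos z_1,C_1\cos z_2)$ is Gevrey and even in each variable. Integration by parts bounds its Fourier coefficient at frequency $m\ne0$ by
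$$\inf_r\,C^{r+1}(r!)^2|m|^{-r}\le Ce^{-c\sqrt{|m|}}.$$
Truncating the Fourier series gives a polynomial $Q$ of degree $\mathcal O(\log^2(1/\epsilon))$ with $|F-Q|\le\epsilon$ on $[0,C_1]^2$. Hence
$$\|p\psi_i-\lambda_i^{-1}k\,Q(k,ke^v)\|\le\epsilon\lambda_i^{-1}\|k\|\le C\epsilon .$$

Since $e^t=s(t)/s(-t)$, each function $k\cdot k^l(ke^v)^m$ is a multiple of $s(t)^{a'}s(-t)^{b'}$ for some real $a',b'$. It is integrable by (20), so $a',b'>0$. The approximation to $p\psi_i$ is therefore a signed sum of $\mathcal O(\log^4(1/\epsilon))$ kernels.

Summing over $i$ gives $\mathcal O(\log^5(1/\epsilon))$ kernels and $L^1$ error $\mathcal O(\epsilon\log(1/\epsilon))$. Normalizing the weights changes this error by at most a constant factor, and binomial sampling does not increase it. Taking $\log(1/\epsilon)=cK^{1/5}$ proves the theorem for large $K$, and enlarging $C$ covers the rest. ∎
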